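# A Short Convergence Analysis of a Descent Method with Inexact Line-Search on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of the convergence theorems of Li, Huang, Ansari and Yao for a descent method on a complete Riemannian manifold, with a $C^2$ cost function and uniformly positive definite Hessian approximations. For a strongly geodesically convex cost, the rate is R-linear under an angle condition, superlinear for quasi-Newton directions satisfying a Dennis–Moré condition, and quadratic for Newton directions when the Hessian is Lipschitz at the minimizer. These results hold for every retraction and contain the three original rate theorems. Global convergence is proved for a cost bounded below, under the angle condition and the Lipschitz estimate used in the original proof. An example shows that this estimate cannot simply be omitted.

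## 1 Introduction

The convergence theory of a line-search method has two parts. Far from a solution, each step must decrease the cost sufficiently. Near a solution, the line-search must not reject a fast step. On a manifold, the second part tends to be long, because vectors and operators at different points have to be compared.

Shi and Shen [1] studied a variant of the Armijo rule in $\mathbb R^n$ whose test contains a quadratic term. Li, Huang, Ansari and Yao [2] extended it to Riemannian manifolds and gave theorems on global, R-linear, superlinear and quadratic convergence. Theirs is the only proof of these Riemannian theorems known to us. For the rates, it uses global two-sided convexity estimates, a distance comparison of Ring and Wirth [3], and three separate integral computations with transported Hessians: one for the unit step and one for each fast rate.

Related methods have been analyzed with similar tools. Fernandes et al. [4] treated Newton's method, and Bortoloti et al. [5] a damped version with a general retraction. Both use parallel transport and a constant measuring how fast geodesics or retraction curves spread apart. Bareilles et al. [6] showed that an Armijo search along a second-order retraction preserves fast local convergence.

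In this paper, we avoid these tools. In one chart centered at the minimizer, with Hessian $H$ there, the gradient $g_k$ and the direction $d_k=-B_k^{-1}g_k$ satisfy

$$H(x_k+d_k)=(Hx_k-g_k)+(H-B_k)d_k .$$

This identity gives the superlinear rate, the acceptance of the unit step and the quadratic rate. The remaining results follow from one scalar estimate for the line-search and one chain of convexity inequalities. No inverse retraction, distance comparison or global upper bound on the Hessian is needed.

The underlying ideas are classical, and our contribution is to reduce the theorems of [2] to them. Quadratic upper bounds on $f\circ R_x$ were used for Armijo backtracking by Boumal et al. [7]. The argument for the linear rate is Polyak's [8]. The splitting above belongs to the theory of Dennis and Moré [9], whose condition was extended to manifolds by Gallivan et al. [10]. Newton's method is analyzed in charts in [11, Sect. 6.3] and [12]. Proving first that the full step is fast, and only then that it is accepted, is an idea we take from Facchinei [13]. The same order is followed in [5] for a different merit function.

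Section 2 describes the method. Section 3 treats global convergence and shows that [2, Theorem 3.1] needs a hypothesis that is used in its proof but missing from its statement. Section 4 proves the three rate theorems, with no added hypothesis. Our theorems carry the same numbers as their counterparts in [2].

## 2 Preliminaries

Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and distance $\operatorname{dist}$. The function $f:M\to\mathbb R$ is of class $C^2$. By the Hopf–Rinow theorem [14], closed bounded subsets of $M$ are compact, and any two points are joined by a minimal geodesic.

**Definition 2.1** A *retraction* is a smooth map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. A *transporter* is a smooth family of linear maps $\mathscr L(x,y):T_xM\to T_yM$ with $\mathscr L(x,x)=\mathrm{id}$.

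We fix a retraction $R$. A transporter is needed only to state some hypotheses in the form they have in [2].

**Algorithm 2.1** Choose $\beta,\sigma\in\,]0,1[$ and $x_0\in M$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Put $g_k=\operatorname{grad}f(x_k)$, and stop if $g_k=0$.

*Step 2.* Choose a symmetric positive definite operator $B_k$ on $T_{x_k}M$ and a direction $d_k$ with $\langle g_k,d_k\rangle<0$. Put $s_k=-\langle g_k,d_k\rangle/\langle B_kd_k,d_k\rangle$.

*Step 3.* Put $x_{k+1}=R_{x_k}(\alpha_kd_k)$, where $\alpha_k$ is the first $\alpha$ among $s_k,s_k\beta,s_k\beta^2,\dots$ that passes the test

$$f(x_k)-f(R_{x_k}(\alpha d_k))\ge-\sigma\alpha\Big(\langle g_k,d_k\rangle+\frac\alpha2\langle B_kd_k,d_k\rangle\Big).\tag{1}$$

We consider runs that do not stop. Any rule for updating $B_k$ is allowed, but, as in all the theorems of [2], we always assume that $B_k$ is *uniformly positive definite*. That is, there are constants $0<m\le\overline m$ such that

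$$m\|v\|^2\le\langle B_kv,v\rangle\le\overline m\|v\|^2,\qquad\forall k,\ \forall v\in T_{x_k}M.\tag{2}$$

**Definition 2.2** We say that $f$ has a *quadratic upper bound on* $S\subset M$, with constant $L>0$, if

$$f(R_x(v))\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\frac L2\|v\|^2\tag{3}$$

for all $x\in S$ and $v\in T_xM$ with $\|v\|\le\|\operatorname{grad}f(x)\|/m$.

**Lemma 2.1** (a) *The function $f$ has a quadratic upper bound on every compact set.*

(b) *It has one on $M$ if $\mathscr L$ is isometric and, for all $x\in M$ and $v\in T_xM$, we have $\mathrm DR_x(v)[v]=\mathscr L(x,R_x(v))v$ and*

$$\|\operatorname{grad}f(R_x(v))-\mathscr L(x,R_x(v))\operatorname{grad}f(x)\|\le L\|v\|.\tag{4}$$

*Proof* For a unit vector $u\in T_xM$, put $\varphi(t)=f(R_x(tu))$. By integration, it suffices to show that $\varphi'(t)-\varphi'(0)\le Lt$ for $0\le t\le\|\operatorname{grad}f(x)\|/m$.

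In (a), $\varphi''(t)$ is a continuous function of $(x,u,t)$ on a compact set, so it is bounded. In (b), with $y=R_x(tu)$,

$$\varphi'(t)-\varphi'(0)=\langle\operatorname{grad}f(y)-\mathscr L(x,y)\operatorname{grad}f(x),\mathscr L(x,y)u\rangle\le Lt.\qquad\square$$

The first two conditions in (b) follow from the standing assumptions of [2], and (4) is inequality (5) there.

## 3 Global Convergence

We first estimate the decrease achieved in one step.

**Proposition 3.1** *Suppose that $f$ has a quadratic upper bound on $S$ with constant $L$, and that $x_k\in S$. Then the line-search at $x_k$ terminates, and*

$$f(x_k)-f(x_{k+1})\ge\tau\frac{\langle g_k,d_k\rangle^2}{\|d_k\|^2},\qquad\tau=\min\Big\{\frac{\sigma}{2\overline m},\frac{\beta\sigma(1-\sigma)}{L}\Big\}.\tag{5}$$

*Proof* Multiplying $d_k$ by a positive number changes neither the trial vectors $s_k\beta^jd_k$ nor their tests, so let $\|d_k\|=1$. Put $a=-\langle g_k,d_k\rangle$ and $b=\langle B_kd_k,d_k\rangle$. Every trial step satisfies $\alpha\le a/b\le\|g_k\|/m$.

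Hence the right side of (1), namely $\sigma\alpha(a-\alpha b/2)$, lies between $\sigma\alpha a/2$ and $\sigma\alpha a$. By (3), the left side is at least $\alpha a-L\alpha^2/2$. So every trial step $\alpha\le2(1-\sigma)a/L$ passes, and therefore

$$\alpha_k\ge\min\{a/\overline m,\ 2\beta(1-\sigma)a/L\}.$$

The accepted step decreases $f$ by at least $\sigma\alpha_ka/2\ge\tau a^2$. $\square$

Taking $S=\{x_k\}$ shows that the algorithm is always well defined and that $f(x_k)$ decreases. If the *angle condition*

$$-\langle g_k,d_k\rangle\ge\mu\|g_k\|\|d_k\|,\qquad\forall k,\tag{6}$$

holds for some $\mu\in\,]0,1]$, then (5) gives

$$f(x_k)-f(x_{k+1})\ge\tau\mu^2\|g_k\|^2\qquad\text{whenever }x_k\in S.\tag{7}$$

**Theorem 3.1** *Suppose that $f$ is bounded below and that (2) and (6) hold. Then every accumulation point of $\{x_k\}$ is stationary. If, in addition, the conditions of Lemma 2.1(b) hold or $\{x_k\}$ is bounded, then $\sum_k\|g_k\|^2<\infty$, and so $\|g_k\|\to0$.*

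*Proof* If $f$ has a quadratic upper bound on $S$, summing (7) gives

$$\tau\mu^2\sum_{k:\,x_k\in S}\|g_k\|^2\le f(x_0)-\inf f.$$

For the first claim, let $S$ be a compact neighborhood of the accumulation point. For the second, let $S$ be $M$ or a compact set containing all the iterates. $\square$

**Remark 3.1** In [2, Theorem 3.1], the conclusion $\sum_k\|g_k\|^2<\infty$ is stated without assuming (4). Its proof takes (4) from [2, Lemma 2.1], which asserts it for every $C^2$ function. That lemma fails for $f(x)=x^4$ on $\mathbb R$. The next example shows that the theorem, read literally, also fails, so we have made (4) an explicit hypothesis. Related examples for diminishing step sizes are given in [15].

**Example 3.1** Let $M=\mathbb R$, $R_x(v)=x+v$ and $\beta=1/2$. Define $p_1=0$ and, for $n\ge1$,

$$q_n=p_n+2^{-n}\sqrt2,\qquad p_{n+1}=q_n+\frac1n,\qquad z_{n,i}=p_n+2^{-i}\sqrt2\quad(0\le i<n).$$

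These points lie in $\mathbb Q+\mathbb Q\sqrt2$. The coefficient of $\sqrt2$ is less than $1$ for $p_n$ and $q_n$, and at least $1$ for $z_{n,i}$. Thus no $z_{n,i}$ belongs to the sequence $p_1<q_1<p_2<\cdots$. Since $p_n\to\infty$, a bounded interval contains only finitely many of all these points. Prescribe

$$f(p_1)=f(z_{n,i})=5,\qquad f(q_n)=f(p_n)-2^{1-n},\qquad f(p_{n+1})=f(q_n)-n^{-2},$$

$$f'(p_n)=-\sqrt2,\qquad f'(q_n)=-1/n,\qquad f''(p_n)=f''(q_n)=1.$$

All the prescribed values of $f$ exceed $1$. Gluing the corresponding Taylor polynomials to the constant $5$, with cutoff functions on small disjoint intervals, gives a smooth $f>0$ with these data.

Start at $x_0=p_1$ with $B_k=1$ and $d_k=-f'(x_k)$, so that (2) and (6) hold and $s_k=1$. At $p_n$, the trial points $z_{n,i}$ give no decrease and are rejected. The step $\alpha=2^{-n}$ from $p_n$ and the step $\alpha=1$ from $q_n$ each decrease $f$ by $\alpha d_k^2$, and are accepted. The iterates are therefore $p_1,q_1,p_2,q_2,\dots$, and $B_k$ is even the exact Hessian. Yet $|f'(p_n)|=\sqrt2$ for all $n$.

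## 4 Convergence Rate

In this section, (4) is not assumed.

**Definition 4.1** Let $r_k=\operatorname{dist}(x_k,x^*)\to0$. The convergence is *R-linear* if $\limsup_k r_k^{1/k}<1$, *superlinear* if $r_{k+1}=o(r_k)$, and *quadratic* if $r_{k+1}=O(r_k^2)$.

We use the following convexity assumption.

**(C)** The point $x^*$ is stationary for $f$, and there is $\kappa>0$ such that $\langle\operatorname{Hess}f(x)[v],v\rangle\ge\kappa\|v\|^2$ for all $x\in M$ and $v\in T_xM$.

**Remark 4.1** The hypotheses of each rate theorem in [2] imply (C). Besides a stationary point $x^*$, they include two conditions. The first is $\frac{\mathrm D}{\mathrm dt}\mathrm DR_x(tu)[u]=0$, which says that $t\mapsto R_x(tu)$ is a geodesic. The second is uniform retraction-convexity, which says that, for some $c>0$, the function $t\mapsto f(R_x(tu))-ct^2$ is convex on $[0,\infty[$ for every $x$ and every unit vector $u$. Differentiating twice at $t=0$ gives (C) with $\kappa=2c$.

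**Theorem 4.1** *Suppose that* (C), (2) *and* (6) *hold. Then $\{x_k\}$ converges R-linearly to $x^*$.*

*Proof* Let $x\in M$ and $r=\operatorname{dist}(x,x^*)$. Let $\varphi$ be the restriction of $f$ to a unit-speed minimal geodesic from $x^*$ to $x$. Then $\varphi'(0)=0$ and $\varphi''\ge\kappa$, so Taylor's formula at the two endpoints gives

$$\frac\kappa2r^2\le f(x)-f(x^*)\le r\varphi'(r)-\frac\kappa2r^2\le\frac{\|\operatorname{grad}f(x)\|^2}{2\kappa}.\tag{8}$$

By the first inequality, the set $S=\{f\le f(x_0)\}$ is compact. It contains every iterate, so (7) holds for all $k$ by Lemma 2.1(a). Put $e_k=f(x_k)-f(x^*)$, which is positive because $x_k\ne x^*$. Then (7) and (8) give

$$0<e_{k+1}\le\rho e_k,\qquad\rho=1-2\kappa\tau\mu^2<1.$$

Hence $\operatorname{dist}(x_k,x^*)^2\le2e_0\rho^k/\kappa$. $\square$

The superlinear rate uses the Dennis–Moré condition in the form given in [2]:

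**(H)** $\quad\big\|B_kd_k-\mathscr L(x^*,x_k)\operatorname{Hess}f(x^*)[\mathscr L(x_k,x^*)d_k]\big\|=o(\|d_k\|)$ as $k\to\infty$.

**Theorem 4.2** *Suppose that* (C), (2) *and* (H) *hold, and that $d_k=-B_k^{-1}g_k$. Then $\alpha_k=1$ for all large $k$, and $\{x_k\}$ converges superlinearly to $x^*$.*

*Proof* We have $-\langle g_k,d_k\rangle=\langle B_kd_k,d_k\rangle$ and $m\|d_k\|\le\|g_k\|\le\overline m\|d_k\|$. Thus $s_k=1$, and (6) holds with $\mu=m/\overline m$. By Theorem 4.1, $x_k\to x^*$.

Write points, tangent vectors and operators in normal coordinates centered at $x^*=0$, and let $|\cdot|$ be the Euclidean norm. Then $|x|=\operatorname{dist}(x,x^*)$, and the matrix of the metric tends to $I$ as $x\to0$. The map $F=\operatorname{grad}f$ is $C^1$ with $F(0)=0$. With $\Gamma$ denoting the Christoffel symbols,

$$\operatorname{Hess}f(x)=\mathrm DF(x)+\Gamma_x(\cdot,F(x))=\mathrm DF(x)+O(|x|).\tag{9}$$

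So $H:=\operatorname{Hess}f(x^*)$ equals $\mathrm DF(0)$. Since $0$ is stationary and the metric there is $I$, it is also the matrix of second partial derivatives of $f$ at $0$. Taylor's formula gives, as $(x,v)\to(0,0)$,

$$F(x)=Hx+o(|x|),\qquad f(x)=f(0)+\tfrac12x^\top Hx+o(|x|^2),\qquad R_x(v)=x+v+O(|v|^2).\tag{10}$$

In particular, $d_k=O(|g_k|)=O(|x_k|)$. Let $y_k=R_{x_k}(d_k)$ be the first trial point. From $B_kd_k=-g_k$ and (10),

$$H(x_k+d_k)=(Hx_k-g_k)+(H-B_k)d_k,\qquad y_k=x_k+d_k+O(|x_k|^2).\tag{11}$$

The term $Hx_k-g_k$ is $o(|x_k|)$ by (10). So is $(H-B_k)d_k$, by (H), because both matrices $\mathscr L$ there tend to $I$. Since $H$ is invertible,

$$d_k=-x_k+o(|x_k|),\qquad y_k=o(|x_k|).$$

It remains to see that $y_k$ is accepted. By these relations and (10), the two sides of (1) at $\alpha=1$ are

$$f(x_k)-f(y_k)=\frac12x_k^\top Hx_k+o(|x_k|^2),\qquad-\frac\sigma2\langle g_k,d_k\rangle=\frac\sigma2x_k^\top Hx_k+o(|x_k|^2).$$

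As $\sigma<1$ and $x_k^\top Hx_k\ge\kappa|x_k|^2$, the test is passed for all large $k$. Hence $\alpha_k=1$ and $x_{k+1}=y_k=o(|x_k|)$. $\square$

For $y$ near $x^*$, let $P_y$ denote parallel transport along the minimal geodesic from $x^*$ to $y$.

**Theorem 4.3** *Suppose that* (C) *and* (2) *hold, that $d_k=-B_k^{-1}g_k$, and that $B_k=\operatorname{Hess}f(x_k)$ for all large $k$. Suppose also that, for some $\widetilde L>0$ and all $y$ near $x^*$,*

$$\|\operatorname{Hess}f(y)-P_y\operatorname{Hess}f(x^*)\mathscr L(y,x^*)\|\le\widetilde L\operatorname{dist}(y,x^*).\tag{12}$$

*Then $\{x_k\}$ converges quadratically to $x^*$.*

*Proof* As before, $x_k\to x^*$ by Theorem 4.1, and we use the same coordinates. The matrices $P_y$ and $\mathscr L(y,x^*)$ are smooth in $y$ and equal $I$ at $y=0$. So (12) gives $\operatorname{Hess}f(y)=H+O(|y|)$, and (9) gives $\mathrm DF(y)=H+O(|y|)$. Consequently,

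$$B_k-H=O(|x_k|),\qquad g_k-Hx_k=O(|x_k|^2),$$

the latter by the mean value inequality. The first relation implies (H), so $x_{k+1}=y_k$ for large $k$ by Theorem 4.2. Inserting both relations in (11) yields $y_k=O(|x_k|^2)$. $\square$

**Remark 4.2** Condition (12) is the case $x=x^*$ of the Lipschitz hypothesis in [2, Theorem 4.3]. There is no ambiguity in the geodesic: the first inequality in (8) holds with $r$ the length of any geodesic from $x^*$ to $x$, so near $x^*$ only the minimal one exists. By Remark 4.1, Theorems 4.1–4.3 therefore contain Theorems 4.1–4.3 and Lemma 4.3 of [2].

They are also more general. A standing assumption of [2] gives $\|\mathrm DR_x(\eta)[\xi]\|=\|\xi\|$ for all $\eta,\xi\in T_xM$. This makes each $R_x$ a local isometry from a Euclidean space, and so forces $M$ to be flat. We have not used that assumption, and the next example allows curvature.

**Example 4.1** Let $M$ be a Hadamard manifold, let $\mathscr L$ be parallel transport along geodesics, and let $f(x)=\frac1{2N}\sum_{i=1}^N\operatorname{dist}(x,a_i)^2$ for given $a_1,\dots,a_N\in M$. This function is smooth, has compact sublevel sets and satisfies $\operatorname{Hess}f\ge\mathrm{id}$ [16]. So (C) and (12) hold at its minimizer. Take $B_k=\operatorname{Hess}f(x_k)$ and $d_k=-B_k^{-1}g_k$. The iterates remain in a sublevel set, which gives (2). By Theorem 4.3, they converge quadratically for every starting point and every retraction.

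## 5 Conclusions

The three rate theorems of [2] follow from the decrease estimate (5), the inequalities (8) and the identity in (11). The proofs work for any retraction, given strong geodesic convexity, uniformly positive definite $B_k$, and the stated conditions on the directions and the Hessian. The global convergence theorem follows by summing (5) under the angle condition, provided that the cost is bounded below and that either the Lipschitz estimate used in [2] holds or the iterates are bounded. Example 3.1 shows that it can fail when both alternatives are dropped.
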